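# On the size of approximate efficiency sets in multiobjective programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how large the set of ε-efficient outcomes can be in a Pareto program with $p$ objectives and values in the unit cube, when approximate efficiency is defined by a convex co-radiant set $C$ bounded away from the origin. We answer the question for every such $C$ that is invariant under permutations of the objectives. For all $p$ and ε, the largest volume lies between two absolute multiples of $\min\{1,p\rho(C)\varepsilon\}$, where $\rho(C)$ is the distance from the origin to $C$ in a discrete Dirichlet norm. Linear programs attain this volume up to a factor 17. If the nearest point of $C$ has small increments relative to its norm, a Gaussian formula gives the volume with small relative error. Applications include notions of Németh and Helbig type, and a transition at the exponent $-2$ for power means.

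**Keywords** Multiobjective programming · ε-efficiency · Co-radiant set · Ordered weighted average · Sperner theory

**Mathematics Subject Classification (2020)** 90C29 · 05D05 · 52A38

## 1 Introduction

Numerical methods for multiobjective programs usually stop at points that are only approximately efficient. Precise meanings of this expression were proposed by Kutateladze (1979), Németh (1986), Helbig (1992) and Tanaka (1995), among others. Gutiérrez, Jiménez and Novo (2006) brought them under one definition, in which the significant improvements form a dilate $\varepsilon C$ of a convex co-radiant set. Later work on this definition has dealt mainly with scalarization, separation and optimality conditions (see for example García-Castaño and Melguizo-Padial 2025).

One motive for having several notions, recalled by Gutiérrez et al. (2006), is that Kutateladze's can accept too many points. Their framework leads to a quantitative question which, to our knowledge, has not been raised: *given $C$, how large can the ε-efficiency set be?* We scale the objectives to $[0,1]$ and measure size by volume in the objective space.

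Two cases are known from Sperner theory. Kutateladze's notion is settled by a chain argument, whose discrete form appears in Engel et al. (2020). Tanaka's notion with the $l_1$ norm is settled by a theorem of Engel (1986), later complemented by Mitsis et al. (2020). After normalization, every notion that treats the objectives symmetrically lies between these two, but the resulting bounds differ by a factor of order $\sqrt p$. Other recent work on antichains concerns exact ones, which have volume zero (Dong and Mu 2026; Elvey Price and Park 2026).

In this work we close that gap for the Pareto order and all permutation-invariant sets $C$ bounded away from the origin. One convex quadratic program in $p$ variables determines the largest volume up to absolute constants, for every $p$ and ε. When its solution has small relative increments, it also determines the leading constant. The extremal order is attained by level bands of an ordered weighted average in the sense of Yager (1988). Our upper bound starts from the classical argument that limits the total influence of a monotone function (see O'Donnell 2014, Chap. 2). The new step is to assign the coordinates of a point of $C$ to the objectives according to their ranks, and to bound the cost of the fluctuations of these ranks independently of $p$.

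Sect. 2 fixes the problem and lists the results that we quote. Sect. 3 introduces the index $\rho(C)$. The main estimates are proved in Sect. 4 and applied to particular notions in Sect. 5. Sect. 6 contains the conclusions.

## 2 Preliminaries

Throughout, $p\ge2$, $n:=p+1$, $Q:=[0,1]^p$ and $\mathbf 1:=(1,\dots,1)$. The ordered coordinates of $y\in\mathbb R^p$ are $y_{(1)}\le\dots\le y_{(p)}$. We write $t_+=\max\{t,0\}$, vol for Lebesgue outer measure, and $\Phi,\varphi$ for the standard normal distribution function and density. The letter $K$ denotes positive absolute constants, and $a\asymp b$ means $K^{-1}b\le a\le Kb$.

A set $C$ is co-radiant if $\alpha C\subset C$ for all $\alpha>1$. We put $C(\varepsilon):=\varepsilon C$ for $\varepsilon>0$, and $C(0):=\bigcup_{\varepsilon>0}C(\varepsilon)$.

**Definition 2.1** *A solid convex co-radiant set $C\subset\mathbb R^p$ is admissible if $0\notin\mathrm{cl}(C)$ and $\mathrm{int}(\mathbb R^p_+)\subset C(0)\subset\mathbb R^p_+$. It is symmetric if it is invariant under permutations of the coordinates.*

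By Gutiérrez et al. (2006, Lemma 3.1(v)), $C+C(0)\subset C$. Hence an admissible set satisfies

$$C+\mathrm{int}(\mathbb R^p_+)\subset C,\qquad \mathrm{cl}(C)+\mathbb R^p_+=\mathrm{cl}(C),\qquad \mathrm{int}(C)+\mathbb R^p_+=\mathrm{int}(C).\tag{2.1}$$

We consider programs

$$\mathrm{Min}\{f(x):x\in S\},\tag{P}$$

where $S$ is a nonempty subset of a Euclidean space and $f:S\to\mathbb R^p$. For admissible $C$ and $\varepsilon>0$, the set of ε-efficient solutions is

$$\mathrm{AE}(f,S,C,\varepsilon)=\{x\in S:(f(x)-C(\varepsilon))\cap f(S)=\emptyset\}.$$

**Definition 2.2** *$V(C,\varepsilon)$ is the supremum of $\mathrm{vol}\,f(\mathrm{AE}(f,S,C,\varepsilon))$ over all programs with $f(S)\subset Q$. $V_L(C,\varepsilon)$ is the same supremum over those with $f$ linear and $S$ a polytope.*

We call $A\subset\mathbb R^p$ *$C(\varepsilon)$-free* if $(A-A)\cap C(\varepsilon)=\emptyset$. The image of an ε-efficiency set is $C(\varepsilon)$-free. Conversely, a nonempty $C(\varepsilon)$-free set is its own ε-efficiency set when $f$ is the identity. So $V(C,\varepsilon)$ is the supremum of the volumes of the $C(\varepsilon)$-free subsets of $Q$.

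The two known cases are the following. For Kutateladze's notion, with $q\in\mathbb R^p_+\setminus\{0\}$,

$$V(q+\mathbb R^p_+,\varepsilon)=1-\prod_{i=1}^p(1-\varepsilon q_i)_+.\tag{2.2}$$

Indeed, $Q\setminus(Q+\varepsilon q)$ is free, and for $\eta>0$ the closure of a free set meets each arithmetic progression of step $\varepsilon q+\eta\mathbf 1$ at most once. For Tanaka's set $C_{\rm Ta}=\{y\in\mathbb R^p_+:\sum y_i\ge1\}$, Engel (1986) proved that a central slab $\{y\in Q:|\sum y_i-p/2|<\varepsilon/2\}$ is optimal.

If $C$ is symmetric and admissible and $\mathbf 1\in\mathrm{bd}(C)$, averaging over permutations gives $\mathbf 1+\mathbb R^p_+\subset\mathrm{cl}(C)\subset pC_{\rm Ta}$. The known cases then yield only $K^{-1}\min\{1,\sqrt p\,\varepsilon\}\le V(C,\varepsilon)\le p\varepsilon$.

We shall use four facts. In them, $\xi_1,\xi_2,\dots$ are independent standard exponential variables and $\Gamma_j=\xi_1+\dots+\xi_j$, with $\Gamma_0=0$.

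**(F1)** The order statistics of $k-1$ independent uniform points of $[0,1]$ have the law of $(\Gamma_j/\Gamma_k)_{j<k}$, and this vector is independent of $\Gamma_k$. For $y$ uniform in $Q$, the spacings $s_j=y_{(j)}-y_{(j-1)}$, $1\le j\le n$, with $y_{(0)}=0$ and $y_{(n)}=1$, are therefore uniform on the simplex. If $\bar a$ is the mean of $a_1,\dots,a_n$, then

$$\mathrm{Var}\sum_{j=1}^na_js_j=\frac{\sum_j(a_j-\bar a)^2}{n(n+1)}\le\frac1{n^2}\sum_ja_j^2.$$

**(F2)** For $\lambda>1$, $\mathbb E\sup_{j\ge0}(j-\lambda\Gamma_j)=1/(2(\lambda-1))$. This is the Pollaczek–Khinchine formula for the M/D/1 queue (Asmussen 2003, Chap. VIII).

**(F3)** Let $T$ be a sum of independent centred variables $X_i$, let $\sigma^2=\mathrm{Var}\,T>0$ and $\beta=\sum\mathbb E|X_i|^3$, and let $N$ be standard normal. Then $\sup_x|\mathbb P(T\le\sigma x)-\Phi(x)|\le K\beta/\sigma^3$ (the Berry–Esseen theorem). Moreover, $|\mathbb Eh(T)-\mathbb Eh(\sigma N)|\le\beta/\sigma^2$ for every 1-Lipschitz function $h$ (Goldstein 2010).

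**(F4)** If $\mathrm{Var}\,X\le\sigma^2$ and $x>0$, then $\sup_a\mathbb P(a\le X<a+x)\ge x/\sqrt{x^2+12\sigma^2}$ (Bobkov and Chistyakov 2015). To see this, subtract from $X$ an independent uniform variable on $[0,x]$, and recall that a density bounded by $M$ has variance at least $1/(12M^2)$.

## 3 A size index for ε-efficiency concepts

For $c\in\mathbb R^p$ we put $c_0=c_n=0$ and define the discrete Dirichlet norm

$$\|c\|_\Delta:=\Big(\sum_{j=1}^n(c_j-c_{j-1})^2\Big)^{1/2}.$$

This norm comes from an inner product, and the Cauchy–Schwarz inequality gives

$$|c_j|\le\sqrt j\,\|c\|_\Delta.\tag{3.1}$$

**Definition 3.1** *Let $C$ be admissible. The profile of $C$ is the unique point $q\in\mathrm{cl}(C)$ of least norm $\|\cdot\|_\Delta$. We put*

$$\rho=\rho(C):=\|q\|_\Delta>0,\qquad\delta=\delta(C):=q_1/\rho(C).$$

We also write $w_j:=q_j-q_{j-1}$ for $1\le j\le n$, and $l_j:=w_j-w_{j+1}$ for $1\le j\le p$. Thus $\sum w_j=0$ and $\sum w_j^2=\rho^2$.

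**Lemma 3.2** *Let $C$ be symmetric and admissible.*

(i) *$q_{n-j}=q_j$ and $w_{n+1-j}=-w_j$ for all $j$.*

(ii) *$\langle l,c\rangle\ge\rho^2$ for all $c\in\mathrm{cl}(C)$, and $l\in\mathbb R^p_+$. In particular, $q_0,\dots,q_n$ is a concave sequence.*

(iii) *$\max_j|w_j|=q_1$ and $1/\sqrt n\le\delta\le1/\sqrt2$.*

*Proof* Part (i). Reversing the coordinates preserves both $\mathrm{cl}(C)$ and the norm, so it fixes $q$.

Part (ii). Summation by parts gives $\langle l,c\rangle=\sum_{j=1}^nw_j(c_j-c_{j-1})$, which is the inner product of $q$ and $c$ associated with $\|\cdot\|_\Delta$. The first claim is thus the variational inequality for the nearest point, and equality holds at $c=q$. By (2.1) we may add any coordinate unit vector to $q$, which gives $l_j\ge0$.

Part (iii). By parts (i) and (ii), $w_j$ decreases from $q_1$ to $-q_1$. Hence $2q_1^2\le\rho^2\le nq_1^2$. □

## 4 The volume of ε-efficiency sets

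### 4.1 Upper bounds

Let $\mathcal U$ be the family of smooth functions $u:\mathbb R^p\to[0,1]$ that are nondecreasing in each variable. For an admissible set $C$, define

$$\tau(z):=\inf_{c\in C}\langle z,c\rangle,\qquad J(u):=\int_Q\tau(\nabla u(y))\,dy.$$

The first lemma converts a bound on $J$ into a bound on volumes. It does not require symmetry.

**Lemma 4.1** *Let $C$ be admissible, and let $P:[0,1]\to(0,\infty)$ be a continuous function such that $J(u)\le P(\int_Qu)$ for all $u\in\mathcal U$. For every $C(\varepsilon)$-free set $A\subset Q$ there exist $0\le a\le b\le1$ with*

$$\mathrm{vol}\,A\le b-a,\qquad\int_a^b\frac{dr}{P(r)}\le\varepsilon.$$

*Proof* Put $\bar A=\mathrm{cl}(A)$, $C^\circ=\mathrm{int}(C)$, $U=\bar A+\mathbb R^p_+$ and

$$g(y):=\sup\big(\{0\}\cup\{t>0:y\in\bar A+tC^\circ\}\big).$$

The function $g$ is finite, lower semicontinuous and nondecreasing, and it vanishes outside $U$. Since $C^\circ$ is open, $\bar A-\bar A$ does not meet $\varepsilon C^\circ$. As $C^\circ$ is co-radiant, it follows that $g\le\varepsilon$ on $\bar A$. Convexity gives $tC^\circ+sC^\circ=(t+s)C^\circ$, so that

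$$g(y+sc)\ge g(y)+s\qquad\forall y\in U,\ c\in C^\circ,\ s>0.\tag{4.1}$$

When $g(y)=0$, this inequality follows from (2.1).

For $t\ge0$ let $m(t):=\mathrm{vol}\{y\in Q\cap U:g(y)\ge t\}$. Fix $0\le t<t'$ and put

$$h:=\min\{(g-t)_+,\,t'-t\},\qquad B:=\{y\in U:t\le g(y)<t'\}.$$

By (4.1) and the monotonicity of $h$,

$$\liminf_{s\downarrow0}\frac{h(y+sc)-h(y)}s\ge1_B(y)\qquad\forall y\in\mathbb R^p,\ c\in C^\circ.$$

Let $\zeta$ be a smooth probability density with compact support. The difference quotients are nonnegative, so Fatou's lemma gives $\langle\nabla(h*\zeta),c\rangle\ge1_B*\zeta$ for all $c\in C^\circ$. The function $u=(h*\zeta)/(t'-t)$ belongs to $\mathcal U$, and therefore

$$\int_Q1_B*\zeta\le(t'-t)J(u)\le(t'-t)\,P\Big(\int_Qu\Big).$$

Let the support of $\zeta$ shrink to the origin. The left side tends to $m(t)-m(t')$, while $\int_Qu$ tends to $\int_Qh/(t'-t)\in[m(t'),m(t)]$. Hence

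$$0\le m(t)-m(t')\le(t'-t)\max_{[m(t'),m(t)]}P.$$

Thus $m$ is Lipschitz and $-m'\le P(m)$ almost everywhere. The numbers $a=m(\varepsilon)$ and $b=m(0)$ then satisfy the integral inequality. Finally, $\mathrm{vol}\,\bar A\le m(0)-m(t')$ for every $t'>\varepsilon$, and we let $t'\downarrow\varepsilon$. □

Suppose now that $C$ is symmetric. Let $\tilde q:[0,n]\to\mathbb R_+$ be the piecewise linear function with $\tilde q(j)=q_j$. For $\lambda>1$ we define

$$v(t):=\lambda\tilde q(nt),\qquad T(y):=-\sum_{i=1}^pv'(y_i).$$

If $y$ is uniform in $Q$, the terms of $T$ are independent and centred. By Lemma 3.2(iii) and the definition of $\rho$,

$$|v'|\le\lambda nq_1,\qquad\mathrm{Var}\,T=\lambda^2pn\rho^2\le(\lambda n\rho)^2.\tag{4.2}$$

**Proposition 4.2** *Let $C$ be symmetric and admissible, and let $\lambda>1$. Then*

$$J(u)\le\int_QuT+\frac{\lambda}{\lambda-1}\,p\,q_1\qquad\forall u\in\mathcal U.$$

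*Proof* For $y\in Q$ with distinct coordinates, let $r_i=1+\#\{k:y_k<y_i\}$ be the rank of $y_i$. By symmetry, $(q_{r_1},\dots,q_{r_p})\in\mathrm{cl}(C)$. Hence

$$\tau(\nabla u(y))\le\sum_{i=1}^pq_{r_i}\,\partial_iu(y).\tag{4.3}$$

We compare $q_{r_i}$ with $v(y_i)$, with an error that does not depend on $y_i$. Fix $i$, write $t=y_i$, and let $z\in[0,1]^{p-1}$ collect the other coordinates. With $z_{(0)}=0$, put

$$M(z):=\max_{0\le j\le p-1}(j-\lambda nz_{(j)})\ge0.$$

By Lemma 3.2, the function $\hat q(x):=\tilde q(\min\{x,n/2\})$ is concave, nondecreasing and $q_1$-Lipschitz on $[0,\infty)$. It vanishes at $0$ and majorizes $\tilde q$. If $t\le1/2$, concavity gives $v(t)=\lambda\hat q(nt)\ge\hat q(\lambda nt)$. Since $z_{(r_i-1)}\le t$, we obtain

$$q_{r_i}-v(t)\le\hat q(r_i)-\hat q(\lambda nt)\le q_1(r_i-\lambda nt)_+\le q_1(1+M(z)).$$

If $t>1/2$, we apply this inequality to the reflected point $\mathbf 1-y$. The reflection replaces $r_i$ by $n-r_i$, and by Lemma 3.2(i) it changes neither $q_{r_i}$ nor $v(y_i)$. So in both cases

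$$q_{r_i}\le v(y_i)+q_1\big(1+M(z)+M(\mathbf 1-z)\big).\tag{4.4}$$

Next we bound the mean of $M$. By (F1) we may take $z_{(j)}=\Gamma_j/\Gamma_p$, and then $pz_{(j)}$ is the conditional expectation of $\Gamma_j$ given these ratios. Since $n>p$, Jensen's inequality and (F2) give

$$\mathbb EM\le\mathbb E\max_{0\le j\le p-1}(j-\lambda pz_{(j)})\le\mathbb E\sup_{j\ge0}(j-\lambda\Gamma_j)=\frac1{2(\lambda-1)}.$$

Multiply (4.4) by $\partial_iu\ge0$ and integrate first in $y_i$. We have $\int_0^1\partial_iu\,dy_i\le1$. Also, $\int_0^1v\,\partial_iu\,dy_i=-\int_0^1v'u\,dy_i$, because $v(0)=v(1)=0$. Integration in $z$ now yields

$$\int_Qq_{r_i}\partial_iu\le-\int_Qv'(y_i)u(y)\,dy+q_1\Big(1+\frac1{\lambda-1}\Big).$$

Summing over $i$ and using (4.3) completes the proof. □

### 4.2 Lower bounds

For $b\in\mathbb R^p$ consider the ordered weighted sum $\psi_b(y):=\sum_{j=1}^pb_jy_{(j)}$. Let $l^\downarrow$ be the nonincreasing rearrangement of $l$.

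**Lemma 4.3** *Let $C$ be symmetric and admissible.*

(i) *If $b$ is a rearrangement of $l$, then $\psi_b(y+c)\ge\psi_b(y)+\varepsilon\rho^2$ for all $y\in\mathbb R^p$ and $c\in C(\varepsilon)$.*

(ii) *In terms of the spacings of $y\in Q$, $\psi_l(y)=q_1+\sum_{j=1}^nw_js_j$.*

(iii) *$\psi_{l^\downarrow}$ is a minimum of finitely many linear functions, and its variance under the uniform law on $Q$ is at most $4\rho^2/n^2$.*

*Proof* Part (i). The segment from $y$ to $y+c$ splits into finitely many pieces, on each of which one permutation sorts the coordinates. On such a piece $\psi_b=\langle b',\cdot\rangle$ for a rearrangement $b'$ of $l$. By the symmetry of $C$ and Lemma 3.2(ii), $\langle b',c\rangle\ge\varepsilon\rho^2$. Adding the increments along the pieces proves the claim.

Part (ii). This is summation by parts, together with $w_n=-q_1$.

Part (iii). By the rearrangement inequality, $\psi_{l^\downarrow}(y)$ is the minimum of $\langle b,y\rangle$ over the rearrangements $b$ of $l$. Moreover, $\psi_{l^\downarrow}=\sum_{k=1}^pa_ks_k$, where $a_k$ is the sum of the $p+1-k$ smallest coordinates of $l$. Comparing these with $p+1-k$ central coordinates, we get

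$$0\le a_k\le\sum_{j=\lceil k/2\rceil}^{p-\lfloor k/2\rfloor}l_j=w_{\lceil k/2\rceil}+w_{\lfloor k/2\rfloor+1}.$$

As $k$ runs from $1$ to $p$, each of the two subscripts on the right stays at most $(n+1)/2$ and takes each value at most twice. By Lemma 3.2(i), $\sum_{j\le(n+1)/2}w_j^2=\rho^2/2$. Hence $\sum a_k^2\le4\rho^2$, and (F1) applies. □

### 4.3 The order of the largest volume

**Theorem 4.4** *Let $C\subset\mathbb R^p$ be symmetric and admissible, let $\varepsilon>0$, and put $\theta:=(p+1)\rho(C)\varepsilon$. Then*

$$\frac{\theta}{\sqrt{\theta^2+48}}\le V_L(C,\varepsilon)\le V(C,\varepsilon)\le\min\{1,(1+\sqrt2)\theta\}.$$

*In particular, $V(C,\varepsilon)\asymp\min\{1,p\rho(C)\varepsilon\}$ and $V(C,\varepsilon)\le17\,V_L(C,\varepsilon)$.*

*Proof* Take $\lambda=2$. Since $T$ is centred and $0\le u\le1$, (4.2) gives

$$\int_QuT\le\mathbb ET_+=\tfrac12\mathbb E|T|\le n\rho.$$

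By Proposition 4.2 and Lemma 3.2(iii), $J(u)\le(1+\sqrt2)n\rho$ for all $u\in\mathcal U$. Lemma 4.1, with $P$ equal to this constant, proves the upper bound.

For the lower bound, let $f$ be the identity and $S=\{y\in Q:\psi_{l^\downarrow}(y)\ge a\}$. This set is a polytope by Lemma 4.3(iii). By Lemma 4.3(i), every point of

$$\{y\in Q:a\le\psi_{l^\downarrow}(y)<a+\varepsilon\rho^2\}\tag{4.5}$$

is ε-efficient. Apply (F4) with $x=\varepsilon\rho^2$ and $\sigma=2\rho/n$. The supremum over $a$ of the volume of (4.5) is then at least $\theta/\sqrt{\theta^2+48}$.

The quotient of the two outer bounds is largest at $\theta=\sqrt2-1$, where it is less than 17. □

Thus, for a symmetric notion, nonconvexity enlarges the worst case by at most an absolute factor. The theorem also applies to weakly ε-efficient solutions, which are defined by $\mathrm{int}(C)$, because $\rho(\mathrm{int}(C))=\rho(C)$.

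### 4.4 A Gaussian formula

Let $G(\theta):=2\Phi(\theta/2)-1$. This function is concave on $[0,\infty)$ and satisfies

$$G(\theta)\ge G(1)\min\{1,\theta\},\qquad\frac\theta{\sqrt{2\pi}}\Big(1-\frac{\theta^2}8\Big)\le G(\theta)\le\frac\theta{\sqrt{2\pi}}.\tag{4.6}$$

**Theorem 4.5** *There is an absolute constant $K$ such that, for every $p\ge2$, every symmetric admissible $C\subset\mathbb R^p$ and every $\varepsilon>0$,*

$$\left|\frac{V(C,\varepsilon)}{G(\theta)}-1\right|\le K\delta(C)^{1/3},\qquad\theta=(p+1)\rho(C)\varepsilon.$$

*The same estimate holds with $V(C,\varepsilon)$ replaced by the volume of the $C(\varepsilon)$-free set*

$$A_\varepsilon:=\{y\in Q:|\psi_l(y)-q_1|<\varepsilon\rho^2/2\}.$$

*Proof* The set $A_\varepsilon$ is free by Lemma 4.3(i). So it suffices to bound $V(C,\varepsilon)$ from above and $\mathrm{vol}\,A_\varepsilon$ from below.

*Upper bound.* Take $\lambda=1+\sqrt\delta$ and $\sigma^2=\mathrm{Var}\,T$. Let $I:=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. Consider $u\in\mathcal U$ with $m=\int_Qu\in(0,1)$, and choose $x$ such that $1-\Phi(x)=m$. By (4.2), the quotient $\beta/\sigma^2$ in (F3) is at most $\lambda nq_1$. Hence

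$$\begin{aligned}\int_QuT&\le\mathbb E(T-\sigma x)_++\sigma xm\\&\le\sigma\big(\mathbb E(N-x)_++xm\big)+\lambda nq_1=\sigma I(m)+\lambda nq_1.\end{aligned}$$

The resulting inequality is trivial if $m\in\{0,1\}$. Proposition 4.2 now gives

$$J(u)\le\lambda n\rho\,(I(m)+\eta),\qquad\eta:=2\sqrt\delta.$$

Let $A\subset Q$ be $C(\varepsilon)$-free. By Lemma 4.1, $\mathrm{vol}\,A\le b-a$ for some $a\le b$ with $\int_a^bdr/(I(r)+\eta)\le\lambda\theta$. Put $\omega=1_{[a,b]}I/(I+\eta)$. Then

$$b-a=\int_0^1\omega(r)\,dr+\eta\int_a^b\frac{dr}{I(r)+\eta}\le\int_{\mathbb R}\omega(\Phi(x))\varphi(x)\,dx+\eta\lambda\theta.$$

The function $\omega\circ\Phi$ takes values in $[0,1]$, and its integral over $\mathbb R$ equals $\int_0^1\omega/I\le\lambda\theta$. Its integral against $\varphi$ is therefore at most the Gaussian measure of $[-\lambda\theta/2,\lambda\theta/2]$. Consequently,

$$V(C,\varepsilon)\le G(\lambda\theta)+\eta\lambda\theta\le G(\theta)+5\sqrt\delta\,\theta.$$

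If $\theta\le\delta^{-1/6}$, the last term is at most $K\delta^{1/3}G(\theta)$ by (4.6). If $\theta>\delta^{-1/6}$, Chebyshev's inequality gives $V(C,\varepsilon)\le1\le G(\theta)+4\delta^{1/3}$, and $G(\theta)\ge G(1)$. In both cases $V(C,\varepsilon)\le(1+K\delta^{1/3})G(\theta)$.

*Lower bound.* Write $F(\theta)=\mathrm{vol}\,A_\varepsilon$. By Lemma 4.3(ii), (F1) and $\sum w_j=0$,

$$F(\theta)=\mathbb P\Big(|W|<\frac\theta2\cdot\frac{\Gamma_n}n\Big),\qquad W:=\frac1\rho\sum_{j=1}^nw_j(\xi_j-1).$$

Since $\sum|w_j|^3\le\delta\rho^3$, the distribution function of $W$ is within $K\delta$ of $\Phi$, by (F3). Chebyshev's inequality and $1/n\le\delta^2$ give $\mathbb P(\Gamma_n/n<1-\delta^{2/3})\le\delta^{2/3}$. As $G$ is concave, we deduce that

$$F(\theta)\ge G\big((1-\delta^{2/3})\theta\big)-K\delta^{2/3}\ge G(\theta)-K\delta^{2/3},$$

with a larger $K$ in the last term. By (4.6), $F(\theta)\ge(1-K\delta^{1/3})G(\theta)$ whenever $\theta\ge\theta_0:=\delta^{1/3}$.

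Finally, $\sum w_js_j$ is a nonconstant linear function of a uniform point of a simplex, so it has a log-concave density. This density is even by Lemma 3.2(i), and hence $F$ is concave. For $\theta<\theta_0$ it follows that $F(\theta)\ge(\theta/\theta_0)F(\theta_0)$. By (4.6), $(\theta/\theta_0)G(\theta_0)\ge(1-\theta_0^2/8)G(\theta)$. So the lower bound holds in this range too. □

**Remark 4.6** (a) The Gaussian formula need not be asymptotically exact when $\delta$ is not small. For $C=\mathbf 1+\mathbb R^p_+$ we have $\rho=\sqrt2$ and $\delta=1/\sqrt2$. By (2.2), $V(C,\varepsilon)/G(\theta)\to\sqrt\pi\,p/(p+1)$ as $\varepsilon\downarrow0$.

(b) Symmetry cannot be dropped from Theorem 4.4. For $C=(1,0,\dots,0)+\mathbb R^p_+$ we have $\rho\ge1$, whereas $V(C,\varepsilon)=\min\{1,\varepsilon\}$. However, if $C'$ is symmetric and admissible and $\kappa C'\subset C\subset C'$, then $V(C',\varepsilon)\le V(C,\varepsilon)\le V(C',\kappa\varepsilon)$. The order of $V(C,\varepsilon)$ is then determined up to the factor $\kappa$.

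## 5 Application to several ε-efficiency concepts

All the sets in Sects. 5.1–5.3 are symmetric and admissible.

### 5.1 Notions of Helbig type

Gutiérrez et al. (2006, Remark 4.6) extended Helbig's notion by using the minimum of several linear functions. For $1\le k\le p$, the averages over $k$ coordinates give

$$C^{\rm He}_k:=\{y\in\mathbb R^p_+:\ y_{(1)}+\dots+y_{(k)}>k\}.$$

Here an improvement is significant when its $k$ smallest coordinates have mean greater than ε. The case $k=1$ is Kutateladze's weak notion, and $k=p$ is Helbig's notion with equal weights.

**Proposition 5.1** *We have*

$$\rho(C^{\rm He}_k)^2=\frac{12k}{(k+1)(k+2)},\qquad\delta(C^{\rm He}_k)=\tfrac12\rho(C^{\rm He}_k).$$

*Consequently $V(C^{\rm He}_k,\varepsilon)\asymp\min\{1,p\varepsilon/\sqrt k\}$ and, uniformly in $p\ge k$ and $\varepsilon>0$,*

$$V(C^{\rm He}_k,\varepsilon)=\big(1+O(k^{-1/6})\big)\Big(2\Phi\big((p+1)\varepsilon\sqrt{3/k}\,\big)-1\Big).$$

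*Proof* For $1\le j\le n$ put $\bar w_j=(k/2+1-j)_+-(k/2+j-n)_+$. This sequence is nonincreasing and satisfies $\bar w_{n+1-j}=-\bar w_j$. Its two terms are never both nonzero, so

$$\Lambda:=\sum_j\bar w_j^2=k(k+1)(k+2)/12.$$

The partial sums $\bar q_j$ form a concave sequence with $\bar q_0=\bar q_n=0$ and $\bar q_{n-j}=\bar q_j$.

Let $L$ consist of the first $\lceil k/2\rceil$ and the last $\lfloor k/2\rfloor$ indices in $\{1,\dots,p\}$, and let $L'=\{n-j:j\in L\}$. Each of these sets carries the $k$ smallest coordinates of $\bar q$. Moreover, $\bar w_j-\bar w_{j+1}=\frac12(1_L(j)+1_{L'}(j))$. Therefore

$$\sum_{j=1}^n\bar w_j(c_j-c_{j-1})=\frac12\Big(\sum_{j\in L}c_j+\sum_{j\in L'}c_j\Big)\qquad\forall c\in\mathbb R^p.$$

If $c\in\mathrm{cl}(C^{\rm He}_k)$, the right side is at least $k$, and so $\|c\|_\Delta\ge k/\sqrt\Lambda$. Taking $c=\bar q$ shows that the $k$ smallest coordinates of $\bar q$ add up to $\Lambda$. Hence $k\bar q/\Lambda$ belongs to $\mathrm{cl}(C^{\rm He}_k)$ and attains the bound. It is thus the profile, and its first coordinate is $k^2/(2\Lambda)=\rho^2/2$.

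The remaining claims follow from Theorems 4.4 and 4.5 and the concavity of $G$. □

### 5.2 Notions of Németh type

Let $H_k=\{y\in Q:\sum y_i=k\}$, the convex hull of the zero-one vectors with $k$ ones, and let $C^{\rm Ne}_k:=H_k+\mathbb R^p_+$. This is the convexified requirement that $k$ objectives improve by ε and none gets worse. For $k=1$ it gives Tanaka's notion, and for $k=p$ it gives Kutateladze's.

**Proposition 5.2** *For $1\le k\le p$ and $\varepsilon>0$,*

$$V(C^{\rm Ne}_k,\varepsilon)\asymp\min\Big\{1,\frac{k\,\varepsilon}{\sqrt{p-k+1}}\Big\}.$$

*Proof* Put $d=p-k$. For $c\in C^{\rm Ne}_k$ and $1\le h\le p$, (3.1) gives

$$h^{3/2}\|c\|_\Delta\ge c_1+\dots+c_h\ge h-d.\tag{5.1}$$

Suppose that $k\le p/2$. Taking $h=p$ gives $\rho\ge kp^{-3/2}$. The vector $c_j=k\min\{j,n-j\}/\lfloor n^2/4\rfloor$ lies in $H_k$ and has norm at most $Kkp^{-3/2}$. So $\rho\asymp kp^{-3/2}$.

Suppose that $k>p/2$. Taking $h=2d+1\le p$ in (5.1) gives $\rho\ge(8(d+1))^{-1/2}$. The vector $c_j=\min\{j,n-j,d+1\}/(d+1)$ lies in $Q$ and satisfies $\sum_j(1-c_j)\le d$, so it belongs to $C^{\rm Ne}_k$. Its squared norm is at most $2/(d+1)$. So $\rho\asymp(d+1)^{-1/2}$.

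In both cases $p\rho\asymp k/\sqrt{d+1}$, and Theorem 4.4 applies. □

Thus, for $k>p/2$ and small ε, exempting $d$ objectives from Kutateladze's requirement divides the worst-case volume by a factor of order $\sqrt{d+1}$.

### 5.3 Notions defined by power means

For $s\le1$ let $M_s(y)=(p^{-1}\sum y_i^s)^{1/s}$, with $M_0$ the geometric mean, and put

$$C^{\rm pm}_s:=\{y\in\mathrm{int}(\mathbb R^p_+):M_s(y)\ge1\}.$$

As $s$ decreases from $1$ to $-\infty$, the closures of these sets pass from $pC_{\rm Ta}$ to $\mathbf 1+\mathbb R^p_+$.

**Proposition 5.3** *With constants that depend only on $s$, we have $V(C^{\rm pm}_s,\varepsilon)\asymp\min\{1,\gamma_s(p)\,\varepsilon\}$, where*

$$\gamma_s(p)=\begin{cases}\sqrt p&\text{if }-2<s\le1,\\ \sqrt p\,\log p&\text{if }s=-2,\\ p^{1+1/s}&\text{if }s<-2.\end{cases}$$

*Proof* By Theorem 4.4 it is enough to prove that $p\rho\asymp\gamma_s(p)$. Observe that $\rho$ is the infimum of $\|c\|_\Delta/M_s(c)$ over $c\in\mathrm{int}(\mathbb R^p_+)$.

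For the upper bounds, take $c_j=\min\{j,n-j\}^\alpha$ with $0<\alpha<1$. For $s<0$,

$$\|c\|_\Delta^2\asymp\sum_{j=1}^pj^{2\alpha-2},\qquad M_s(c)^s\asymp\frac1p\sum_{j=1}^pj^{\alpha s}.$$

If $-2<s<-1$, choose $\alpha\in(1/2,1/|s|)$; the quotient then has order $p^{-1/2}$. This also covers $s\ge-1$, because $M_s$ increases with $s$. If $s=-2$, the choice $\alpha=1/2$ gives order $p^{-1/2}\log p$. If $s<-2$, any $\alpha\in(1/|s|,1/2)$ gives order $p^{1/s}$.

For the lower bounds, let $q$ be the profile and $h=\lfloor n/2\rfloor$. By Lemma 3.2, $q_h=\max_jq_j$, and this maximum is at least $1$. So (3.1) gives $\rho\ge p^{-1/2}$. If $s<0$, then $\sum q_j^s\le p$, and hence $\rho\ge q_1\ge p^{1/s}$. If $s=-2$, the Cauchy–Schwarz inequality gives

$$\log\frac1\rho\le\log\frac{q_h}{q_1}\le\sum_{j=2}^h\frac{w_j}{q_{j-1}}\le\rho\Big(\sum_{j=1}^pq_j^{-2}\Big)^{1/2}\le\rho\sqrt p.$$

Either $\rho\ge p^{-1/4}$, or the left side exceeds $\frac14\log p$. In both cases $\rho\ge(\log p)/(4\sqrt p)$. □

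**Remark 5.4** A single weighted sum $\langle z,\cdot\rangle$, with $z\in\mathbb R^p_+$ of Euclidean norm one, produces free slabs of width $\varepsilon\tau(z)$. For $C^{\rm pm}_s$ we have $\tau(z)\le\langle z,\mathbf 1\rangle\le\sqrt p$. Hyperplane sections of $Q$ have area at most $\sqrt2$ (Ball 1986), so these slabs have volume at most $\sqrt{2p}\,\varepsilon$. For $s\le-2$ and small ε, they fall short of $V$ by a factor that is unbounded in $p$. Hence ordinary weighted sums cannot replace the ordered ones of Sect. 4.2.

### 5.4 Programs with integer objectives

The volume estimate also counts outcomes, provided that the tolerance is not too small compared with the grid.

**Corollary 5.5** *Let $C$ be symmetric and admissible, let $R\ge1$ be an integer, and suppose that $\rho(C)\varepsilon\ge1$. Among programs with $f(S)\subset\{0,\dots,R-1\}^p$, the largest number of ε-efficient outcomes lies between two absolute multiples of*

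$$\min\{R^p,\ p\,\rho(C)\,\varepsilon\,R^{p-1}\}.$$

*Proof* Let $A\subset\{0,\dots,R-1\}^p$ be $C(\varepsilon)$-free. The set $C'=\mathbf 1+C(\varepsilon)$ is symmetric and admissible, and

$$\rho(C')\le\sqrt2+\rho(C)\varepsilon\le(1+\sqrt2)\rho(C)\varepsilon.$$

By (2.1), the set $R^{-1}(A+[0,1)^p)\subset Q$ is $C'(1/R)$-free. Its volume is $R^{-p}\,\#A$, so Theorem 4.4 gives the upper bound.

Conversely, let $A'\subset Q$ be a $C(\varepsilon/R)$-free set of the form (4.5), with volume at least $K^{-1}\min\{1,p\rho(C)\varepsilon/R\}$. For $z\in[0,1)^p$, the set $(RA'-z)\cap\{0,\dots,R-1\}^p$ is $C(\varepsilon)$-free. Its cardinality, averaged over $z$, equals $R^p\,\mathrm{vol}\,A'$. This gives the lower bound. □

## 6 Conclusions

For symmetric admissible notions of ε-efficiency in Pareto programs, the worst-case volume of the efficient outcomes is governed by the single number $\rho(C)$. The constants depend neither on $C$, nor on ε, nor on the number of objectives, and linear programs already attain the worst order. The point of $C$ that defines $\rho(C)$ also supplies the weights of an ordered scalarization, whose central band is asymptotically extremal as $\delta(C)\to0$.

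Two questions remain open. The constants in Theorem 4.4 are not claimed to be optimal. Also, apart from the comparison in Remark 4.6(b), we have not obtained an estimate of the same precision for general sets $C$ without symmetry.
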